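# Exact Spectral Filters from Deep Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

GCNII is a deep graph convolutional network built from initial residual connections and identity mapping. Its main theoretical guarantee says that $K$ layers express every polynomial filter of order $K$, but the proof treats one channel of a modified recursion without ReLU. We analyze the model itself. We prove that GCNII with ReLU exactly expresses every order-$K$ filter with $d\times c$ matrix coefficients, on all graphs and all real signals. The network has $K+2$ layers, width $\min(d,Kc)+c+1$, and convolutional weights of arbitrarily small norm. The depth is optimal at every width, so the original count of $K$ layers needs correction. The width is optimal for small weights whenever $c\le Kd$. We also determine the least width for each individual filter to within one channel, and we show that $K+2$ is the optimal depth for approximating nonlinear $K$-round message passing.

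## 1. Introduction

Graph convolutional networks (GCNs) (Kipf & Welling, 2017) learn node representations by alternating neighborhood averaging, a linear map and a ReLU. Their accuracy usually falls when many layers are stacked, an effect attributed to over-smoothing (Li et al., 2018; Oono & Suzuki, 2020). The GCNII model of Chen et al. (2020) remains accurate at 64 layers. The explanation offered is their Theorem 2: a $K$-layer GCNII can express any polynomial filter of order $K$.

That theorem is proved only for a simplified model. The proof takes one non-negative signal and studies the recursion $H\mapsto\sigma(\gamma_\ell P(H+x))$, in which the residual is also propagated. It then removes the ReLU, although the scalars $\gamma_\ell$ that it solves for can be negative. Vanishing coefficients are handled only approximately, by taking some $\gamma_\ell$ very large. Chen et al. list the analysis with ReLU as future work.

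Later analyses also remove the ReLU. Zhang & Zhao (2022) obtain filters with nonzero coefficients. Guo & Wei (2023) obtain all scalar filters after changing the architecture. Scholkemper et al. (2025) describe the outputs that a linear variant can reach from a fixed input. To our knowledge, it has remained open which filters the actual model expresses, what depth and width it needs, and whether it can do so with the small weights that identity mapping is designed for.

In this paper, we show that GCNII with ReLU expresses every matrix-valued filter of order $K$ with $K+2$ layers, width $\min(d,Kc)+c+1$ and arbitrarily small convolutional weights. One choice of parameters works for all graphs and all signals. For the scalar filters of Chen et al., the width is three. The variant GCNII\* achieves the same with exactly $K$ layers.

Second, we prove matching lower bounds. With at most $K+1$ layers, GCNII cannot even approximate the $K$-th power of the Laplacian. An explicit rank formula gives the least width for each filter to within one channel, and it shows that our width is optimal for small weights when $c\le Kd$. Finally, we go beyond linear filters: at the same optimal depth $K+2$, GCNII approximates every continuous $K$-round message-passing network that uses the GCN aggregation.

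## 2. Preliminaries

**Notations.** Graphs are finite, simple, undirected and connected. The convolution matrix $P$ has entries $P_{uv}=((\deg u+1)(\deg v+1))^{-1/2}$ if $u$ and $v$ are equal or adjacent, and $0$ otherwise. Its spectral radius is $1$, and $I-P$ is the normalized Laplacian of the self-looped graph. For $\kappa\ge1$, let $\mathcal G_\kappa$ be the class of graphs with
$$\max_v(\deg v+1)\le\kappa^2\min_v(\deg v+1).$$
On this class the row sums of $P$ are at most $\kappa$.

A signal is a matrix $X\in\mathbb R^{n\times d}$. Feature vectors are rows, $\mathbf 1$ is the all-one row, and $\sigma$ is the ReLU. Maps on feature vectors act on signals row by row. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\max}$ for the largest absolute entry. Inequalities between matrices are entrywise.

**GCNII.** Fix any hyperparameters $\alpha_\ell,\beta_\ell\in(0,1)$. A GCNII of depth $L\ge1$ and width $w$ sets $H^0=\phi(X)$ and computes
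$$H^\ell=\sigma\Big(\big((1-\alpha_\ell)PH^{\ell-1}+\alpha_\ell H^0\big)\big((1-\beta_\ell)I+\beta_\ell W_\ell\big)\Big),\qquad \ell=1,\dots,L .$$
Its output is $\mathcal N(X)=H^LD+e$, where $D\in\mathbb R^{w\times c}$ and the bias $e$ is added to each row. As Chen et al. allow, the encoder $\phi:\mathbb R^d\to\mathbb R^w$ is a fully-connected network. We take it to have ReLU hidden layers and an affine last layer. Our lower bounds hold for encoders of any size, and our constructions need at most one hidden layer.

Put $a_\ell=(1-\alpha_\ell)(1-\beta_\ell)$, $b_\ell=\alpha_\ell(1-\beta_\ell)$ and $M_\ell=I+\frac{\beta_\ell}{1-\beta_\ell}W_\ell$. The layer becomes
$$H^\ell=\sigma\big((a_\ell PH^{\ell-1}+b_\ell H^0)M_\ell\big).\tag{1}$$
Every matrix $M_\ell$ can occur, and $W_\ell$ is small exactly when $M_\ell$ is close to $I$. The variant GCNII\* of Chen et al. has two weight matrices per layer. In the same notation it reads $H^\ell=\sigma(a_\ell PH^{\ell-1}M_\ell+b_\ell H^0M'_\ell)$.

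**Polynomial filters.** A filter of order $K$ is a map
$$\mathcal F_\Theta(X)=\sum_{k=0}^KP^kX\Theta_k,\qquad\Theta_k\in\mathbb R^{d\times c}.$$
We set $\Theta_k=0$ for $k>K$. Expanding in powers of $I-P$ gives the same class, and Chen et al. consider the case $d=c=1$. A network *expresses* the filter if $\mathcal N(X)=\mathcal F_\Theta(X)$ for every graph and every signal.

**HornerGCN.** Guo & Wei (2023) start from a zero state and give the initial residual a learnable real coefficient in each layer. Without ReLU and with identity weights, their recursion is Horner's rule for a scalar filter. We also use Horner's rule. In (1), however, the residual coefficients are fixed and positive, the initial state is $H^0$, and the ReLU is present.

## 3. The Construction

Two devices let (1) run Horner's rule with all $M_\ell$ close to $I$. We describe them here and give the matrices in Appendix A.3.

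**Read-only channels.** Suppose a channel of $H^0$ is non-positive and the corresponding column of every $M_\ell$ is that of $I$. The ReLU erases this channel in every layer, so it is never propagated, and the initial residual restores it in the next layer. Each node can therefore read its own unsmoothed value at any depth. We store a large negative multiple of $\|X_v\|_1$ in one such channel. In the first layers, a small weight from this channel switches off all the others, which produces the zero state.

**A carrier that the decoder ignores.** In the remaining layers, the same channel adds a multiple of $\|X_v\|_1$ along a positive vector $t_\ell$. Since $P$ is non-negative, the accumulated term dominates the signal on every graph, so the ReLU acts as the identity on the other channels. We choose $t_\ell$ so that the layers transport it into the kernel of the decoder. The added term then disappears from the output.

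## 4. Spectral Analysis

### 4.1. The depth and width that a filter requires

In the first layer of (1), the state and the residual are the same matrix. This ties the two highest coefficients of the filter together, and the ReLU cannot separate them.

**Theorem 1.** *Let $\mathcal N$ be an $L$-layer GCNII of any width, let $\mathcal F_\Theta$ have order $K$, and put $\Gamma=(1-\alpha_1)\Theta_{L-1}-\alpha_1\Theta_L$.*

1. *Suppose $\mathcal N$ and $\mathcal F_\Theta$ agree on all non-negative signals on a single graph of diameter at least $\max(K,L)$. Then $\Gamma=0$, and $\Theta_k=0$ for $k>L$.*
2. *Suppose $\|\mathcal N(X)-\mathcal F_\Theta(X)\|_{\max}\le\eta$ for all graphs in $\mathcal G_\kappa$ and all $X\in[0,1]^{n\times d}$. Then*
$$\eta\ge\frac{\kappa-1}{4\kappa}\|\Gamma\|_{\max},\qquad\text{and}\qquad\eta\ge\tfrac12\|\Theta_k\|_{\max}\quad\text{for }k>L.$$

All proofs are in the appendix. Consider the scalar filter $(I-P)^K$ with $K\ge1$. It has $|\Theta_K|=1$. Moreover, $|\Gamma|=(1-\alpha_1)K+\alpha_1$ when $L=K$, and $|\Gamma|=1-\alpha_1$ when $L=K+1$. This has two consequences.

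First, no $K$-layer GCNII computes this filter on any graph of diameter at least $K$, even with weights chosen for that graph. In the proof of Chen et al., the weights depend only on the coefficients, so their Theorem 2 asserts an identity between maps on signals. In that sense it does not hold for layer (1).

Second, every GCNII with $L\le K+1$ approximates this filter on $\mathcal G_\kappa$ with error
$$\eta\ge(1-\alpha_1)\frac{\kappa-1}{4\kappa}.\tag{2}$$

We turn to the width. Let $r$ be the rank of the $d\times(K+1)c$ matrix $[\Theta_0,\dots,\Theta_K]$. Let $R_k\subseteq\mathbb R^c$ be the span of the rows of all $\Theta_j$ with $j\ge k$. Define
$$\omega(\Theta)=r+\max_{0\le k\le K}\big(\dim R_k-\operatorname{rank}\Theta_k\big).\tag{3}$$

**Theorem 2.** *Let $\mathcal F_\Theta$ be a nonzero filter of order $K$.*

1. *A GCNII of any depth that expresses $\mathcal F_\Theta$ has width at least $\omega(\Theta)$. Its width is at least $\omega(\Theta)+1$ if all $M_\ell$ are invertible, or if $\Theta_0=0$ and $r<\dim R_0$.*
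2. *For every $L\ge K+2$, some $L$-layer GCNII of width $\omega(\Theta)+1$ expresses $\mathcal F_\Theta$.*

Both values occur as the least width. The scalar identity filter has $\omega=1$ and needs width two, because the output of a network of width one is bounded on one side. The scalar filter $P$ has $\omega=2$, and width two suffices. Indeed, take $\phi(x)=(x,x)$, $M_1=0$, $M_2=\operatorname{diag}(1,-1)$ and $M_3=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Then $H^3=a_3b_2[\sigma(PX),\sigma(-PX)]$.

### 4.2. All filters at optimal depth and width

The following theorem is our main result.

**Theorem 3.** *Let $K,d,c\ge1$ and $\varepsilon>0$, and put $w^*=\min(d,Kc)+c+1$.*

1. *For every $L\ge K+2$, every order-$K$ filter is expressed by an $L$-layer GCNII of width $w^*$ with $\|W_\ell\|\le\varepsilon$ for all $\ell$.*
2. *Suppose that $c\le Kd$ and that $\beta_\ell\varepsilon<1-\beta_\ell$ for all $\ell$. The GCNIIs of depth $L$ and width $w$ with all $\|W_\ell\|\le\varepsilon$ express all order-$K$ filters if and only if*
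$$L\ge K+2\quad\text{and}\quad w\ge w^*.$$
*If $d<c\le Kd$, the same equivalence holds with unrestricted weights.*
3. *Every order-$K$ filter is expressed by a $K$-layer GCNII\* of width $w^*$ whose convolutional weight matrices all have norm at most $\varepsilon$.*

The condition $c\le Kd$ holds whenever there are no more classes than features. For example, Chen et al. use depth 64 and width 64 on Cora, where $d=1433$ and $c=7$. With an encoder as in Section 2, networks of this size express every filter of order 8. They do not express every filter of order 9, whatever their weights, because some such filters have $\omega=70$.

**Identity mapping and expressive power.** Theorem 3 shows that keeping the convolutional weights small excludes no filter. The cost appears in the encoder and decoder, whose norms grow as $\varepsilon\to0$. Some growth is unavoidable. We show in Appendix A.3 that $\operatorname{Lip}(\phi)\,\|D\|=\Omega(1/\varepsilon)$ for every fixed nonzero filter and fixed $L\ge K+2$.

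### 4.3. Beyond linear filters

A *$K$-round message-passing network* sets $Y^0=X$ and
$$Y^t=f_t\big(Y^{t-1},\,P\,g_t(Y^{t-1})\big),\qquad t=1,\dots,K,$$
where $f_t$ and $g_t$ are arbitrary continuous maps between Euclidean spaces, applied row by row. This class contains all order-$K$ filters, and all $K$-layer GCNs with or without residual connections.

**Theorem 4.** *Let $K\ge1$, $\kappa>1$ and $\varepsilon>0$. The following statement holds if and only if $L\ge K+2$. For every $K$-round message-passing network and every $\eta>0$, there is an $L$-layer GCNII with all $\|W_\ell\|\le\varepsilon$ such that*
$$\|\mathcal N(X)-Y^K\|_{\max}\le\eta\quad\text{for all graphs in }\mathcal G_\kappa\text{ and all }X\in[-1,1]^{n\times d}.$$
*When $L\ge K+2$, the encoder can be taken affine.*

The width depends on the target, $\kappa$ and $\eta$, but not on the number of nodes. The difficulty is that a GCNII node sees its previous state only after it has been averaged with those of its neighbors. In our simulation, all earlier messages are sent again in every layer, and each node recomputes its state from them and from its read-only input.

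## 5. Other Related Work

Wang & Zhang (2022) show that different output channels may need different filters, which motivates matrix coefficients. Scholkemper et al. (2025) prove that a linear network with initial residuals and two weight matrices per layer reaches exactly the Krylov subspace of a given input. Vasileiou et al. (2026) relate message passing to polynomial spectral networks, whose layers do have access to a node's own previous state. The idea that the initial label can replace this access appears in the Weisfeiler–Leman simulation of Morris et al. (2019); see also Geerts et al. (2021).

Several of our tools come from the study of narrow networks. Shifting a signal into the linear region of the ReLU is standard on compact domains (Hanin & Sellke, 2017), and our carrier is a homogeneous version of that shift. Topological width lower bounds appear in Johnson (2019). Counting the active neurons at two opposite inputs is used by Puthawala et al. (2022) to study injectivity.

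## 6. Conclusion

GCNII with ReLU and arbitrarily small convolutional weights expresses every matrix-valued filter of order $K$. The optimal depth is $K+2$, and for $c\le Kd$ the optimal width with small weights is $w^*=\min(d,Kc)+c+1$. The same depth is optimal for nonlinear message passing.

Two questions about width remain. If $c\le d$ and singular $M_\ell$ are allowed, we show only that the least width for all filters is $w^*-1$ or $w^*$. If $c>Kd$, we do not determine the least width for small weights. Our results concern expressive power and do not show that training finds these parameters.

## References

- Chen, M., Wei, Z., Huang, Z., Ding, B., and Li, Y. Simple and deep graph convolutional networks. *ICML*, 2020. arXiv:2007.02133.
- Geerts, F., Mazowiecki, F., and Pérez, G. A. Let's agree to degree: Comparing graph convolutional networks in the message-passing framework. *ICML*, 2021.
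- Guo, Y. and Wei, Z. Clenshaw graph neural networks. *KDD*, 2023. arXiv:2210.16508.
- Hanin, B. and Sellke, M. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
- Hatcher, A. *Algebraic Topology*. Cambridge University Press, 2002.
- Johnson, J. Deep, skinny neural networks are not universal approximators. *ICLR*, 2019.
- Kipf, T. N. and Welling, M. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.
- Leshno, M., Lin, V. Y., Pinkus, A., and Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6(6), 1993.
- Li, Q., Han, Z., and Wu, X.-M. Deeper insights into graph convolutional networks for semi-supervised learning. *AAAI*, 2018.
- Morris, C., et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.
- Oono, K. and Suzuki, T. Graph neural networks exponentially lose expressive power for node classification. *ICLR*, 2020.
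- Puthawala, M., Kothari, K., Lassas, M., Dokmanić, I., and de Hoop, M. Globally injective ReLU networks. *JMLR*, 23, 2022.
- Scholkemper, M., Wu, X., Jadbabaie, A., and Schaub, M. T. Residual connections and normalization can provably prevent oversmoothing in GNNs. *ICLR*, 2025. arXiv:2406.02997.
- Vasileiou, A., et al. Graph learning should move beyond restrictive views of spectral and message-passing GNNs. arXiv:2602.10031, 2026.
- Wang, X. and Zhang, M. How powerful are spectral graph neural networks. *ICML*, 2022.
- Zhang, Z. and Zhao, Z. Towards understanding graph neural networks: An algorithm unrolling perspective. arXiv:2206.04471, 2022.

## A. Proofs

### A.1. Proof of Theorem 1

We need two lemmas. The first removes the biases.

**Lemma 1.** *Suppose that $\mathcal N$ agrees with a filter on a cone of signals. Then so does the network $\mathcal N_0$ obtained by deleting $e$ and all biases of $\phi$. The encoder of $\mathcal N_0$ satisfies $\phi(\tau x)=\tau\phi(x)$ for $\tau\ge0$.*

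*Proof.* The ReLU is positively homogeneous. Hence $\mathcal N(\tau X)/\tau$ is the output on $X$ of the network with all biases divided by $\tau$. As $\tau\to\infty$, this tends to $\mathcal N_0(X)$, while $\mathcal F_\Theta(\tau X)/\tau=\mathcal F_\Theta(X)$. ∎

The second lemma reduces GCNII to a recursion on vectors. Put $J=\max(K,L)$.

**Lemma 2.** *Let $s_0,\dots,s_J\in[1,\kappa]$ and $x_0,\dots,x_J\in\mathbb R^d$. Define*
$$h_0=s_L\phi(x_L),\qquad h_\ell=\sigma\big((a_\ell h_{\ell-1}+b_\ell s_{L-\ell}\phi(x_{L-\ell}))M_\ell\big).\tag{4}$$
*There is a sequence of graphs in $\mathcal G_\kappa$, each with a node $v$ and a signal $X$ whose rows lie in $\{x_0,\dots,x_J\}$, along which*
$$s_0\big(\mathcal N(X)-\mathcal F_\Theta(X)\big)_v\longrightarrow h_LD+s_0e-\sum_{k=0}^Js_kx_k\Theta_k.\tag{5}$$

*Proof.* For a large integer $N$, put $n_j=\lceil N/s_j^2\rceil\in[N/\kappa^2,N]$. Form a tree of height $J$ in which the root has $n_0-1$ children and each node at level $0<j<J$ has $n_j-2$ children. Take $n_J-1$ copies of this tree, and join the copies of each leaf into a clique. Every node at level $j$ now has degree $n_j-1$. The graph is connected and lies in $\mathcal G_\kappa$. Let $v$ be a root, and let $X$ equal $x_j$ on level $j$.

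If a signal takes a constant value $z_j$ on each level $j$, its image under $P$ is again constant on levels. For $0<j<J$,
$$(Pz)_j=\frac{z_{j-1}}{\sqrt{n_{j-1}n_j}}+\frac{z_j}{n_j}+\frac{(n_j-2)z_{j+1}}{\sqrt{n_jn_{j+1}}}.$$
For $j=0$, the first term is absent and $n_0-1$ replaces $n_j-2$. Thus, for signals that stay bounded as $N\to\infty$,
$$s_j(Pz)_j=s_{j+1}z_{j+1}+o(1),\qquad 0\le j<J.$$
All $H^\ell$ and $P^kX$ are constant on levels. They stay bounded because the row sums of $P$ are at most $\kappa$. By induction, $s_0(P^kX)_0\to s_kx_k$. Using the continuity and homogeneity of $\sigma$, induction also gives $s_{L-\ell}H^\ell_{L-\ell}\to h_\ell$. This proves (5). ∎

*Proof of part 1.* By Lemma 1, we may assume that there are no biases. Choose nodes $v,z$ at distance at least $J$, and let $\chi_z$ be the indicator column of $z$. For $\mu>1$, put
$$g=(\mu I-P)^{-1}\chi_z=\sum_{j\ge0}\mu^{-j-1}P^j\chi_z.$$
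All entries of $g$ are positive, and $(Pg)_u=\mu g_u$ for $u\ne z$. Let $x$ be a standard basis row, and take the non-negative signal $X=gx$.

By induction on $\ell$, every node $u$ at distance at least $\ell$ from $z$ satisfies $H^\ell_u=g_uy_\ell$, where
$$y_0=\phi(x),\qquad y_\ell=\sigma\big((a_\ell\mu y_{\ell-1}+b_\ell\phi(x))M_\ell\big).$$
In the same way, $(P^kg)_v=\mu^kg_v$ for $k\le J$. Comparing the outputs at $v$ gives
$$y_LD=\sum_k\mu^kx\Theta_k\qquad\text{for all }\mu>1.$$

There are finitely many activation patterns, so one pattern occurs for infinitely many $\mu$. For these $\mu$, each ReLU in the recursion is multiplication by a fixed diagonal $0$–$1$ matrix. Unrolling gives
$$y_LD=\mu^{L-1}(a_1\mu+b_1)\,y+p(\mu),$$
where $y$ is a fixed vector and $p$ is a fixed polynomial of degree at most $L-2$ (zero if $L=1$). Polynomials that agree at infinitely many points are equal. Hence $x\Theta_k=0$ for $k>L$, while $x\Theta_L=a_1y$ and $x\Theta_{L-1}=b_1y$. Since $(1-\alpha_1)b_1=\alpha_1a_1$, we get $x\Gamma=0$. This holds for every basis row $x$. ∎

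*Proof of part 2.* If all $x_j\in[0,1]^d$, the entries of the limit in (5) have absolute value at most $s_0\eta\le\kappa\eta$.

For $k>L$, take all $s_j=1$ and change $x_k$ from $0$ to a basis row. This leaves $h_L$ unchanged, so $\|\Theta_k\|_{\max}\le2\eta$.

Next, let all $x_j$ equal $x$, which is either $0$ or a basis row. Consider two sequences $s$ and $s'$ whose entries are all $1$, except that
$$s_{L-1}=1+(\kappa-1)(1-\alpha_1),\qquad s'_L=1+(\kappa-1)\alpha_1.$$
We have $a_1s_L+b_1s_{L-1}=a_1s'_L+b_1s'_{L-1}$. So the two sequences give the same $h_1$, and hence the same $h_L$. Subtracting the two limits yields
$$\|(s_0-s_0')e-(\kappa-1)x\Gamma\|_{\max}\le2\kappa\eta.$$
Comparing a basis row $x$ with $x=0$ gives $(\kappa-1)\|\Gamma\|_{\max}\le4\kappa\eta$. ∎

### A.2. Proof of Theorem 2

We use *invariance of domain* (Hatcher, 2002, Theorem 2B.3): a continuous injection $\mathbb R^m\to\mathbb R^m$ is an open map. In particular, there is no continuous injection $\mathbb R^m\to\mathbb R^w$ with $w<m$.

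*Proof of part 1.* Remove the biases by Lemma 1. This does not change the matrices $M_\ell$. By Theorem 1, $\Theta_j=0$ for $j>L$. Lemma 2 with all $s_j=1$ then gives
$$h_LD=\sum_{j=0}^Lx_j\Theta_j\qquad\text{for all }x_0,\dots,x_L\in\mathbb R^d.\tag{6}$$
The left side depends on $x_j$ only through $\phi(x_j)$. So $\phi(x)=\phi(x')$ implies $(x-x')\Theta_j=0$ for all $j$. Let $V$ be a complement of $\{x:x\Theta_j=0\text{ for all }j\}$. Then $\dim V=r$, the map $\phi$ is injective on $V$, and $V\Theta_j$ is the row space of $\Theta_j$.

Let $k$ be the least index that attains the maximum in (3). If the maximum is zero, then $k=0$. Otherwise $R_{k+1}\ne0$. In both cases $R_k\ne0$ and $\ell:=L-k\ge1$. Choose a subspace $U\subseteq R_{k+1}$ with $R_k=V\Theta_k\oplus U$. Then $\dim(V\times U)=\omega(\Theta)$.

For $z\in U$, choose $x_{k+1},\dots,x_L$ depending linearly on $z$ so that $\sum_{j>k}x_j\Theta_j=z$. These vectors determine $h_{\ell-1}=h_{\ell-1}(z)$. Define
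$$\Phi:V\times U\to\mathbb R^w,\qquad\Phi(x,z)=a_\ell h_{\ell-1}(z)+b_\ell\phi(x).$$
This map is continuous and positively homogeneous. Set $x_k=x$ and $x_j=0$ for $j<k$. The layers after $\ell$, followed by $D$, then form a fixed Lipschitz map $f$ with $f(0)=0$. Equation (6) becomes
$$f\big(\sigma(\Phi(x,z)M_\ell)\big)=x\Theta_k+z.\tag{7}$$
Because the sum $V\Theta_k\oplus U$ is direct, $\Phi(x,z)$ determines $z$. It therefore determines $\phi(x)$, and hence $x$. So $\Phi$ is injective, and $w\ge\omega(\Theta)$.

Suppose now that $w=\omega(\Theta)$. The image of $\Phi$ is open by invariance of domain. Since $\Phi$ vanishes only at $0$, homogeneity and compactness of the unit sphere give $\|\Phi(y)\|\ge c_0\|y\|$ for some $c_0>0$. So the image is also closed, and $\Phi$ is a homeomorphism onto $\mathbb R^w$. The right side of (7) is a linear surjection onto $R_k$. Consequently,
$$\psi:\mathbb R^w\to R_k,\qquad\psi(u)=f(\sigma(uM_\ell)),$$
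is an open map.

If $M_\ell$ is invertible, then $\psi$ vanishes on the nonempty open set where all entries of $uM_\ell$ are negative. This is impossible, since $R_k\neq0$.

Finally, suppose that $\Theta_0=0$, so that $k=0$ and $w=r+\dim R_0$. Choose $u$ orthogonal to no nonzero column of $M_\ell$. For $u'$ near $u$, the vector $\sigma(u'M_\ell)$ is supported on the positive entries of $uM_\ell$. A Lipschitz map does not increase Hausdorff dimension, so the openness of $\psi$ forces at least $\dim R_0$ such entries. The same argument at $-u$ gives at least $\dim R_0$ negative entries. Thus $w\ge2\dim R_0$, which is impossible when $r<\dim R_0$. ∎

For the upper bounds, let $\ell_0=L-K\ge2$ and put
$$\gamma_k=b_{L-k}\prod_{j=L-k+1}^La_j>0,\qquad\widehat\Theta_k=\Theta_k/\gamma_k\qquad(0\le k<L).$$
Let $\nu$ be the column with entries $\nu_v=\|X_v\|_1$. The next lemma is Horner's rule together with a bound that holds on all graphs.

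**Lemma 3.** *Let $E\in\mathbb R^{d\times m}$, $A_{\ell_0},\dots,A_L\in\mathbb R^{m\times m}$ and $D_0\in\mathbb R^{m\times c}$ satisfy*
$$EA_{L-k}\cdots A_LD_0=\widehat\Theta_k,\qquad0\le k\le K.\tag{8}$$
*Starting from $Z^{\ell_0-1}=0$ and $u^{\ell_0-1}=0$, define*
$$Z^\ell=(a_\ell PZ^{\ell-1}+b_\ell XE)A_\ell,\qquad u^\ell=a_\ell Pu^{\ell-1}+b_\ell\nu.$$
*Then $Z^LD_0=\mathcal F_\Theta(X)$. Moreover, $|Z^\ell_{vi}|\le Cu^\ell_v$ for all $\ell,v,i$, where $C=\max_{\ell_0\le j\le\ell\le L}\|EA_j\cdots A_\ell\|_{\max}$.*

*Proof.* With $\pi_{j\ell}=b_ja_{j+1}\cdots a_\ell>0$, unrolling gives
$$Z^\ell=\sum_{j=\ell_0}^\ell\pi_{j\ell}P^{\ell-j}XEA_j\cdots A_\ell,\qquad u^\ell=\sum_{j=\ell_0}^\ell\pi_{j\ell}P^{\ell-j}\nu.$$
The first claim follows from (8) and $\pi_{L-k,L}=\gamma_k$. The second follows from $P\ge0$ and $|(XEA_j\cdots A_\ell)_{vi}|\le C\nu_v$. ∎

*Proof of part 2.* Put $m=\omega(\Theta)$. Let the columns of $F\in\mathbb R^{d\times r}$ be a basis of the column space of $[\Theta_0,\dots,\Theta_K]$, and write $\widehat\Theta_k=FB_k$. Then $B_k$ and $\Theta_k$ have the same row space. By (3), we can append $m-r$ rows to $B_k$ to obtain a matrix $N_k\in\mathbb R^{m\times c}$ with row space $R_k$.

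Since $R_k\subseteq R_{k-1}$, there are matrices $A_{L-k}$ with $N_k=A_{L-k}N_{k-1}$ for $1\le k\le K$. Together with $A_L=I$, $D_0=N_0$ and $E=[F,0]$, they satisfy (8).

Let $\Lambda$ be the invertible matrix defined by $(z,\tau)\Lambda=(z+\tau\mathbf 1,\tau)$ for $z\in\mathbb R^m$ and $\tau\in\mathbb R$. Set $e=0$ and
$$\phi(x)=(xE,\,C\|x\|_1)\Lambda,\qquad D=\Lambda^{-1}\begin{pmatrix}D_0\\0\end{pmatrix}.\tag{9}$$
This encoder is linear in $(\sigma(x),\sigma(-x))$, so it needs one hidden layer. Take $M_\ell=0$ for $\ell<\ell_0$ and $M_\ell=\Lambda^{-1}\operatorname{diag}(A_\ell,1)\Lambda$ for $\ell\ge\ell_0$.

Since $\ell_0\ge2$, we have $H^{\ell_0-1}=0$. If $H^{\ell-1}=[Z^{\ell-1},Cu^{\ell-1}]\Lambda$, then the argument of the ReLU in layer $\ell$ is $[Z^\ell,Cu^\ell]\Lambda$. It is non-negative by Lemma 3, so it equals $H^\ell$. By induction, $H^LD=Z^LD_0=\mathcal F_\Theta(X)$. ∎

### A.3. Proof of Theorem 3

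*Proof of part 1.* Put $q=\min(d,Kc)\ge1$ and $m=q+c=w^*-1$. We first solve (8) with matrices close to the identity.

The matrix $[\widehat\Theta_1-\widehat\Theta_0,\dots,\widehat\Theta_K-\widehat\Theta_0]$ has rank at most $q$. So we can write $\widehat\Theta_k=\widehat\Theta_0+FB_k$ with $F\in\mathbb R^{d\times q}$, $B_k\in\mathbb R^{q\times c}$ and $B_0=0$. Fix an orthogonal $m\times m$ matrix $Q$ with first row $\mathbf 1/\sqrt m$. For $\delta>0$, define
$$E=[F,\ \delta\widehat\Theta_0]\,Q,\qquad T_k=Q^\top\begin{pmatrix}I_q&\delta B_k\\0&I_c\end{pmatrix}Q,\qquad D_0=Q^\top\begin{pmatrix}0\\\delta^{-1}I_c\end{pmatrix}.\tag{10}$$
Then $ET_kD_0=FB_k+\widehat\Theta_0=\widehat\Theta_k$. Also $\mathbf 1D_0=0$, because $\mathbf 1Q^\top=(\sqrt m,0,\dots,0)$ and $q\ge1$.

Let $A_L=T_0=I$ and $A_{L-k}=T_kT_{k-1}^{-1}$ for $1\le k\le K$. Then $A_{L-k}\cdots A_L=T_k$, so (8) holds. Define rows $t_L=\mathbf 1$ and $t_{\ell-1}=t_\ell A_\ell^{-1}$ for $\ell_0\le\ell\le L$. As $\delta\to0$, we have $A_\ell\to I$ and $t_\ell\to\mathbf 1$.

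With $C$ from Lemma 3, define the network by $e=0$ and
$$\phi(x)=\big(xE,\ -2C\delta^{-1}\|x\|_1\big),\qquad D=\begin{pmatrix}D_0\\0\end{pmatrix},$$
$$M_\ell=\begin{pmatrix}I&0\\\delta\mathbf 1&1\end{pmatrix}\quad(\ell<\ell_0),\qquad M_\ell=\begin{pmatrix}A_\ell&0\\-\delta t_\ell&1\end{pmatrix}\quad(\ell\ge\ell_0).$$
Every $M_\ell$ tends to $I$ as $\delta\to0$. Fix $\delta$ so small that all $\|W_\ell\|\le\varepsilon$ and all entries of all $t_\ell$ are at least $1/2$.

For $\ell<\ell_0$, we have
$$H^0M_\ell=[XE-2C\nu\mathbf 1,\ -2C\delta^{-1}\nu]\le0,$$
because $C\ge\|EA_L\|_{\max}=\|E\|_{\max}$. Since $P\ge0$, it follows that $H^1=\sigma((a_1P+b_1I)H^0M_1)=0$. Then $H^\ell=\sigma(b_\ell H^0M_\ell)=0$ for $1<\ell<\ell_0$.

We claim that
$$H^\ell=[Z^\ell+2Cu^\ell t_\ell,\ 0]\qquad\text{for }\ell_0-1\le\ell\le L.$$
We have just shown this for $\ell=\ell_0-1$. If it holds for $\ell-1$, then
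$$a_\ell PH^{\ell-1}+b_\ell H^0=\big[a_\ell PZ^{\ell-1}+b_\ell XE+2Ca_\ell Pu^{\ell-1}t_{\ell-1},\ \ -2C\delta^{-1}b_\ell\nu\big].$$
Multiplying by $M_\ell$ and using $t_{\ell-1}A_\ell=t_\ell$ gives
$$\big[Z^\ell+2Cu^\ell t_\ell,\ \ -2C\delta^{-1}b_\ell\nu\big].$$
The first block is non-negative by Lemma 3, and the last column is non-positive. Applying the ReLU proves the claim. Finally,
$$H^LD=Z^LD_0+2Cu^L\mathbf 1D_0=\mathcal F_\Theta(X).\qquad∎$$

*Proof of part 2.* Sufficiency follows from part 1 by padding with zero channels. To see that $L\ge K+2$ is necessary, consider the filter that applies $(I-P)^K$ to the first input channel and writes the result to the first output channel. Theorem 1 excludes every $L\le K+1$.

For the width, take $\Theta_0=0$. Choose $\Theta_1,\dots,\Theta_K$ so that their horizontal and vertical concatenations both have full rank. This is possible because each condition holds outside a proper algebraic set. Then $r=\min(d,Kc)$ and $\dim R_0=\min(c,Kd)=c$, so $\omega(\Theta)=w^*-1$.

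The assumption on $\varepsilon$ gives $\|M_\ell-I\|<1$, so all $M_\ell$ are invertible. Theorem 2 now yields $w\ge w^*$. If $d<c$, then $r<\dim R_0$, and Theorem 2 yields $w\ge w^*$ for arbitrary weights. ∎

*Proof of part 3.* Take $L=K$. Define $\gamma_k$ as before for $k<K$, and put $\gamma_K=a_1\cdots a_K$. With $\widehat\Theta_k=\Theta_k/\gamma_k$, define $E,T_k,D_0$ by (10). Use the encoder and decoder (9), with $C=\max_k\|ET_k\|_{\max}$.

Put $\widehat T_k=\Lambda^{-1}\operatorname{diag}(T_k,1)\Lambda$. Choose $M'_\ell=\widehat T_{K-\ell}$ for all $\ell$, together with $M_1=\widehat T_K$ and $M_\ell=I$ for $\ell\ge2$. All these matrices tend to $I$ as $\delta\to0$. Since $H^0\widehat T_k=[XET_k,C\nu]\Lambda\ge0$ for every $k$, every ReLU acts as the identity. Hence
$$H^KD=\sum_{k=0}^K\gamma_kP^kH^0\widehat T_kD=\sum_{k=0}^K\gamma_kP^kXET_kD_0=\mathcal F_\Theta(X).\qquad∎$$

**The cost of small weights.** Suppose that a GCNII with $L\ge K+2$ and all $\|M_\ell-I\|\le\delta$ expresses $\mathcal F_\Theta$. Removing the biases replaces $\phi$ by the limit of $\phi(\tau\,\cdot)/\tau$, which does not increase $\operatorname{Lip}(\phi)$. In (6), take $x_k=x$ for one $k<L$ and set all other $x_j$ to zero. Then $h_L/\gamma_k$ is obtained from $\phi(x)$ by $k+1$ maps of the form $y\mapsto\sigma(yM_\ell)$. Each of them differs from $\sigma(y)$ by at most $\delta\|y\|$, and $\sigma\circ\sigma=\sigma$. Therefore
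$$\|x\widehat\Theta_k-\sigma(\phi(x))D\|\le\big((1+\delta)^L-1\big)\|\phi(x)\|\,\|D\|.$$
Comparing with the index $L-1$, where $\widehat\Theta_{L-1}=0$, gives
$$\|\widehat\Theta_k\|\le2\big((1+\delta)^L-1\big)\operatorname{Lip}(\phi)\,\|D\|.$$
Since we may take $\delta=O(\varepsilon)$, this is the bound stated in Section 4.2.

### A.4. Proof of Theorem 4

Necessity follows from (2), because $(I-P)^K$ is a $K$-round message-passing network. For sufficiency we use the theorem of Leshno et al. (1993): on a compact subset of a Euclidean space, every continuous vector-valued map is a uniform limit of maps $z\mapsto\sigma(zV+\theta)O$, where $V,O$ are matrices and $\theta$ is a row.

We first rewrite the target so that a node needs only its input and its incoming messages. Let
$$\Xi^t=[X,\ Pg_1(Y^0),\dots,Pg_t(Y^{t-1})].$$
By induction, $Y^0,\dots,Y^t$ are obtained from $\Xi^t$ by continuous row-wise maps that are defined on the whole space and do not depend on the graph. So there are continuous maps $\Psi_0,\dots,\Psi_K$ with
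$$\Xi^0=X,\qquad\Xi^{t+1}=[X,\ P\Psi_t(\Xi^t)]\quad(t<K),\qquad Y^K=\Psi_K(\Xi^K).\tag{11}$$
For $t<K$, the map $\Psi_t$ returns $[g_1(Y^0),\dots,g_{t+1}(Y^t)]$. Since the row sums of $P$ are at most $\kappa$, all entries of all $\Xi^t$ are bounded by a constant $\rho$ that is independent of the graph and of $X\in[-1,1]^{n\times d}$.

Next we approximate the maps $\Psi_t$. Choose $\widehat\Psi_t(z)=\sigma(zV_t+\theta_t)O_t$ within $\zeta$ of $\Psi_t$ on the cube of radius $\rho+1$, in the maximum norm. Define $\widehat\Xi^t$ by (11) with $\widehat\Psi_t$ in place of $\Psi_t$. Let $\Delta_t$ be the supremum of $\|\widehat\Xi^t-\Xi^t\|_{\max}$ over all admissible graphs and signals, and let $\varpi$ be a common modulus of continuity of the $\Psi_t$ on these cubes. Then $\Delta_0=0$, and
$$\Delta_{t+1}\le\kappa\big(\zeta+\varpi(\Delta_t)\big)\qquad\text{whenever }\Delta_t\le1.$$
Hence every $\Delta_t$ tends to $0$ with $\zeta$. Fix $\zeta$ so that $\Delta_K\le1$ and $\zeta+\varpi(\Delta_K)\le\eta$. Then $\widehat\Psi_K(\widehat\Xi^K)$ is within $\eta$ of $Y^K$.

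It remains to compute $\widehat\Psi_K(\widehat\Xi^K)$ exactly with a GCNII. Let $\bar X\le0$ be the matrix with rows $(X_v-2\cdot\mathbf 1,\,-1)$. Every affine function of $X_v$ is a linear function of $\bar X_v$. So the hidden activations $S^t=\sigma(\widehat\Xi^tV_t+\theta_t)$ satisfy
$$S^t=\sigma\big(\bar XC_t+PS^{t-1}C'_t\big)$$
for fixed matrices $C_t,C_t'$, where the second term is absent for $t=0$.

Use an input block of $d+1$ channels, followed by blocks $0,\dots,K$ with the widths of $S^0,\dots,S^K$. Set $H^0=[\bar X,0,\dots,0]$, which is affine in $X$, and put $\ell_0=L-K\ge2$. Take $M_\ell=I$ for $\ell<\ell_0$. For $\ell=\ell_0+t$, let $M_\ell$ be the identity plus the following off-diagonal blocks:

- $\delta^{t+1}C_t/b_\ell$ from the input block to block $t$;
- $\delta C'_t/a_\ell$ from block $t-1$ to block $t$, if $t\ge1$.

Nothing is written to the input block, and $\bar X\le0$. So this block vanishes in $H^\ell$ for every $\ell\ge1$. Consequently, for $\ell\ge2$ the input block of $a_\ell PH^{\ell-1}+b_\ell H^0$ is exactly $b_\ell\bar X$. Block $t$ vanishes before layer $\ell_0+t$. By induction on $t$, block $t$ of $H^{\ell_0+t}$ therefore equals
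$$\sigma\big(\delta^{t+1}\bar XC_t+\delta P(\delta^tS^{t-1})C'_t\big)=\delta^{t+1}S^t.$$
Let the decoder multiply block $K$ by $\delta^{-K-1}O_K$ and ignore the other blocks. The output is $S^KO_K=\widehat\Psi_K(\widehat\Xi^K)$ for every $\delta>0$. For small $\delta$, all $\|W_\ell\|\le\varepsilon$. ∎
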